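# The Gaussian Correlation Inequality for Symmetric Horoconvex Sets, and a Spectral Inequality for Symmetric Convex Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Brownian motion in hyperbolic space, horoconvex sets symmetric about the starting point are positively correlated, at one time and at several times. The curvature bound in horoconvexity cannot be lowered. In dimension $n\ge3$, the first Dirichlet eigenvalues of such sets satisfy $\lambda(A\cap B)\le\lambda(A)+\lambda(B)-(n-1)^2/4$, and the constant is optimal. On the sphere we obtain a dimension-free spectral inequality: for convex cones symmetric about a common axis, with characteristic exponent $\alpha$, the quantity $\alpha(\alpha-1)$ is subadditive under intersection.

**AMS Subject Classification:** Primary 60E15; Secondary 35P15, 58J65.

## 1 Introduction

### 1.1 the question and the main results

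Let $\mathcal C_n$ be the class of nonempty convex Borel sets $A\subseteq\mathbb R^n$ with $A=-A$. Royen [17] proved that every centered Gaussian measure $\gamma$ satisfies
$$\gamma(A\cap B)\ge\gamma(A)\gamma(B),\qquad A,B\in\mathcal C_n. \tag{1.1}$$
Guan [8, Section 6.2] observed that (1.1), applied to Brownian paths, gives
$$\lambda(A\cap B)\le\lambda(A)+\lambda(B) \tag{1.2}$$
for open $A,B\in\mathcal C_n$. Here $\lambda$ is the bottom of the spectrum of the Dirichlet Laplacian. Schmuckenschläger [18] proved (1.2) from a theorem of Lieb [11]; see also [5].

Inequality (1.1) has been extended to centered sets by Nakamura and Tsuji [15] and strengthened by Milman, Nakamura and Tsuji [13]. Eskenazis, Nayar and Tkocz [4] extended it to Gaussian mixtures. Following Memarian [12], they deduced it for surface measure on a hemisphere, which is the closest result known to me in curved space.

Both (1.1) and (1.2) are statements about Brownian motion, so we can ask: *do they survive when the space is curved?*

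Write hyperbolic space as
$$\mathbb H^n=\{(x_0,y):\ y\in\mathbb R^n,\ x_0=\sqrt{1+|y|^2}\},\qquad o=(1,0).$$
Through the coordinate $y$, regard the members of $\mathcal C_n$ as subsets of $\mathbb H^n$. For a unit vector $e$, the distance to the hyperplane $\{\langle y,e\rangle=0\}$ is $\operatorname{arsinh}|\langle y,e\rangle|$. Thus the closed members of $\mathcal C_n$ are the intersections of slabs $\{\operatorname{dist}(\cdot,P)\le a\}$ around hyperplanes $P$ through $o$.

A set is *horoconvex* if it is an intersection of closed horoballs, or the interior of one such intersection. A horoball has the form $\{\sqrt{1+|y|^2}-\langle y,e\rangle\le a\}$, which is convex in $y$. Hence **$\mathcal C_n$ contains every nonempty horoconvex set symmetric about $o$.**

For $0\le\kappa<1$, call a set *$\kappa$-convex* if it is an intersection of closed convex regions bounded by equidistant hypersurfaces with principal curvatures $\kappa$. The value $\kappa=0$ gives geodesic convexity, and horoballs correspond to $\kappa=1$.

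Let $X$ be Brownian motion on $\mathbb H^n$, with generator $\Delta_{\mathbb H^n}$ and $X_0=o$. Let $\mu_t$ be the law of $X_t$, and let $\tau_A$ be the exit time from $A$.

**Theorem 1.1.** *Let $n\ge2$. For $0<t_1<\dots<t_k$ and $A_j,B_j\in\mathcal C_n$,*
$$\mathbb P(X_{t_j}\in A_j\cap B_j\ \forall j)\ \ge\ \mathbb P(X_{t_j}\in A_j\ \forall j)\,\mathbb P(X_{t_j}\in B_j\ \forall j). \tag{1.3}$$
*In particular, for $t>0$ and $A,B\in\mathcal C_n$,*
$$\mu_t(A\cap B)\ge\mu_t(A)\mu_t(B), \tag{1.4}$$
*with equality if and only if one of the sets is null or equals $\mathbb H^n$. For every $0\le\kappa<1$ there are $\kappa$-convex sets, symmetric about $o$, for which (1.4) fails at every $t>0$.*

**Theorem 1.2.** *Let $n\ge2$, and let $A,B\in\mathcal C_n$ be open subsets of $\mathbb H^n$. Then*
$$\mathbb P(\tau_{A\cap B}>t)\ge\mathbb P(\tau_A>t)\,\mathbb P(\tau_B>t),\qquad t>0,$$
*and (1.2) holds for the hyperbolic Laplacian. If $n\ge3$, then*
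$$\lambda(A\cap B)\le\lambda(A)+\lambda(B)-\frac{(n-1)^2}{4}, \tag{1.5}$$
*and the constant is best possible.*

On the sphere, ordinary convexity is enough for the spectral inequality. Fix $m,n\ge1$. For open $K\in\mathcal C_n$ put
$$\Omega(K)=\{(z,x)\in S^{m+n-1}\subset\mathbb R^m\times\mathbb R^n:\ z\neq0,\ x/|z|\in K\}.$$
Let $U:\mathbb R^n\to[0,\infty)$ be even and convex. Denote by $\lambda_S(K,U)$ the bottom of the Dirichlet spectrum of $-\Delta_S+|z|^{-2}U(x/|z|)$ on $\Omega(K)$. Define $\alpha=\alpha(K,U)\ge0$ and $\Psi(K,U)$ by
$$\lambda_S(K,U)=\alpha(\alpha+m+n-2),\qquad \Psi(K,U)=\alpha(\alpha+m-2).$$
For $U=0$, the number $\alpha$ is the characteristic exponent of the cone over $\Omega(K)$, as in Friedland and Hayman [6]. It is the degree of the positive homogeneous harmonic function with Dirichlet boundary condition.

**Theorem 1.3.** *For open $K,L\in\mathcal C_n$ and even convex $U,V:\mathbb R^n\to[0,\infty)$,*
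$$\Psi(K\cap L,U+V)\le\Psi(K,U)+\Psi(L,V). \tag{1.6}$$
*Equality holds when $K=L=\mathbb R^n$ and $U,V$ are arbitrary nonnegative constants. When $U=V=0$, equality holds if and only if $K$ or $L$ is $\mathbb R^n$.*

For $m=1$, the upper halves of the sets $\Omega(K)$ are exactly the nonempty open convex subsets of the open hemisphere that are symmetric about its pole.

**Corollary 1.4.** *Let $A,B$ be two such subsets of $S^n$, and write $\lambda=\alpha(\alpha+n-1)$ with $\alpha\geq1$. Then*
$$\alpha_{A\cap B}(\alpha_{A\cap B}-1)\le\alpha_A(\alpha_A-1)+\alpha_B(\alpha_B-1). \tag{1.7}$$
*Consequently,*
$$\lambda(A\cap B)\le\lambda(A)+\lambda(B)-n\max\Big\{1,\tfrac12\min(\alpha_A,\alpha_B)\Big\}. \tag{1.8}$$

Two questions are left open. I do not know whether (1.5) holds for $n=2$, or whether (1.3) has an analogue for Brownian motion on the hemisphere.

### 1.2 outline of the proofs

All three theorems come from the operators
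$$\mathcal L_b=\Delta+\sum_{i,j}y_iy_j\partial_i\partial_j+bE,\qquad E=\langle y,\nabla\rangle,\quad b\in\mathbb R. \tag{1.9}$$

*Correlation.* The diffusion generated by $\mathcal L_b$ solves a linear equation with one scalar multiplicative noise. Given that noise, it is Gaussian, so (1.1) applies. The conditional probability of staying in symmetric convex sets decreases in every increment of the noise, and this lets us remove the conditioning. The combination of (1.1) with a monotone mixing variable appears in [8, Section 6.2] and in [4]. The linear equation is familiar from Bougerol's identity [2, 1]; for its connection with the hyperbolic heat kernel see Gruet [7].

*Negative curvature.* The operator $\mathcal L_n$ is the hyperbolic Laplacian. The constant in (1.5) comes from conjugating it to an operator on $L^2(dy)$ and applying Hardy's inequality conditionally on the noise.

*Positive curvature.* Separating variables in a cone identifies $\Psi$ with an eigenvalue of $\mathcal L_b$, where $b$ depends on the unknown exponent. The three terms of (1.6) thus belong to three different operators. Monotonicity in $b$ compares them in the required direction.

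### 1.3 plan of the paper, tools and notation

Section 2 contains the correlation estimates and Section 3 their spectral consequences. The theorems are proved in Sections 4 and 5, and Section 6 gives two applications. Besides standard elliptic theory, we use three results.

* **Royen's theorem** [17]. Bounded even log-concave functions are nonnegatively correlated under a centered Gaussian measure. This is (1.1) integrated over level sets. The argument for (1.1) proposed in [8] is not used.
* **Prékopa's theorem** [16]. Marginals of log-concave functions are log-concave.
* **The FKG inequality** [9]. Suppose a probability measure on $\mathbb R^k$ has a density $p$ with respect to a product measure, and $p(c\vee c')p(c\wedge c')\ge p(c)p(c')$. Then bounded coordinatewise nondecreasing functions are nonnegatively correlated, and so are nonincreasing ones.

Let $\mathcal F$ be the class of bounded even log-concave Borel functions, in any dimension. Each $u\in\mathcal F$ is nonincreasing along rays from the origin. The open Euclidean ball of radius $R$ about the origin is $B_R$.

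## 2 Correlation estimates for a linear diffusion

### 2.1 monotonicity for Gaussian recursions

**Lemma 2.1.** *Let $G_1,\dots,G_k$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $u_1,\dots,u_k\in\mathcal F$. For $\xi,\sigma\in(0,\infty)^k$ set*
$$V_0=y,\qquad V_j=\xi_jV_{j-1}+\sigma_jG_j,\qquad F_u(y;\xi,\sigma)=\mathbb E\prod_{j=1}^k u_j(V_j).$$
*Then $F_u(\cdot\,;\xi,\sigma)\in\mathcal F$. Moreover, $F_u(0;\xi,\sigma)$ is continuous and is nonincreasing in each $\xi_j$ and each $\sigma_j$.*

**Proof.** The product $\prod u_j(V_j)$ is an even log-concave function of $(y,\sigma_1G_1,\dots,\sigma_kG_k)$. Prékopa's theorem gives the first assertion.

Now let $y=0$. Integrating out every $G_i$ with $i\ne j$ gives $F_u=\mathbb E\,h_j(\sigma_jG_j)$, where $h_j\in\mathcal F$ does not depend on $\sigma_j$. This proves monotonicity in $\sigma_j$.

Let $g_j(v)$ be the expectation of $\prod_{i\ge j}u_i(V_i)$ when the recursion is restarted from $V_j=v+\sigma_jG_j$. Then $g_j\in\mathcal F$, and
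$$F_u=\mathbb E\Big[\prod_{i<j}u_i(V_i)\;g_j(\xi_jV_{j-1})\Big].$$
Neither $g_j$ nor $V_0,\dots,V_{j-1}$ depends on $\xi_j$. So $F_u$ is nonincreasing in $\xi_j$.

Finally, the nondegenerate Gaussian law of $(V_1,\dots,V_k)$ depends continuously on $(\xi,\sigma)$ in total variation. ∎

### 2.2 the correlation inequality for every drift

Let $W$ and $\beta$ be independent standard Brownian motions in $\mathbb R^n$ and $\mathbb R$. Put
$$Z_t=\exp\{\sqrt2\,\beta_t+(b-1)t\},\qquad Y_t=Z_t\Big(y+\sqrt2\int_0^tZ_s^{-1}dW_s\Big). \tag{2.1}$$
By Itô's formula, $dY=\sqrt2\,dW+Y(\sqrt2\,d\beta+b\,dt)$. Hence $Y$ has generator $\mathcal L_b$. Write $\mathbb E^b_y$ for the corresponding expectation.

Call a functional of a continuous path *admissible* if it has one of the forms
$$\prod_{j=1}^ku_j(Y_{t_j}),\qquad\qquad \mathbf 1_{\{\tau_K>T\}}\exp\Big\{-\int_0^TU(Y_t)\,dt\Big\}. \tag{2.2}$$
Here $0<t_1<\dots<t_k$, $u_j\in\mathcal F$, the set $K\in\mathcal C_n$ is open, and $U:\mathbb R^n\to[0,\infty)$ is even and convex.

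The second form is a bounded pointwise iterated limit of the first. Take $t_j=jh$ with $h=T/2^N$ and $u_j=\mathbf 1_{s\overline K}\,e^{-hU}$, let $N\to\infty$, and then let $s\uparrow1$. The last step uses that a compact subset of $K$ lies in $s\overline K$ for some $s<1$.

**Proposition 2.2.** *Let $\Phi,\Phi'$ be admissible and $b\in\mathbb R$. Then:*

1. *$\mathbb E^b_0[\Phi\Phi']\ge\mathbb E^b_0[\Phi]\,\mathbb E^b_0[\Phi']$;*
2. *$\mathbb E^b_0[\Phi]$ is nonincreasing in $b$;*
3. *$y\mapsto\mathbb E^b_y[\Phi]$ is nonincreasing along rays from the origin.*

**Proof.** It suffices to treat $\Phi=\prod u_j(Y_{t_j})$ and $\Phi'=\prod v_j(Y_{t_j})$. We may use the same times for both by inserting factors equal to $1$. Put $t_0=0$. Given $\beta$, the vectors $Y_{t_j}$ obey the recursion of Lemma 2.1 with
$$\xi_j=\frac{Z_{t_j}}{Z_{t_{j-1}}},\qquad \sigma_j^2=2\int_{t_{j-1}}^{t_j}\Big(\frac{Z_{t_j}}{Z_s}\Big)^2ds. \tag{2.3}$$
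These quantities increase with $b$, so (2) and (3) follow from that lemma.

Royen's theorem, applied conditionally on $\beta$, gives
$$\mathbb E^b_0[\Phi\Phi']\ge\mathbb E\big[F_u(0;\xi,\sigma)F_v(0;\xi,\sigma)\big].$$
Replace the integrals in (2.3) by Riemann sums over a partition containing all the $t_j$. Then $\xi_j$ and $\sigma_j$ become nondecreasing functions of finitely many independent increments of $\beta$. By Lemma 2.1, $F_u$ and $F_v$ are nonincreasing functions of these increments, so the FKG inequality makes them nonnegatively correlated. Refine the partition. The continuity in Lemma 2.1 and bounded convergence give (1). ∎

### 2.3 attractive weights

The next lemma is needed only for (1.5). Expanding an attractive weight into Gaussians is a device known from work on the polaron [14, 19].

**Lemma 2.3.** *Let $(V_0,\dots,V_k)$ be a centered Gaussian vector with $V_j\in\mathbb R^n$. Let $q_j(y)=\int e^{-c|y|^2}m_j(dc)$, where the $m_j$ are finite nonzero measures on $[0,\infty)$. Under the probability measure with density proportional to $\prod q_j(V_j)$, any two functions in $\mathcal F$ of $(V_0,\dots,V_k)$ are nonnegatively correlated.*

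**Proof.** For $c\in[0,\infty)^{k+1}$ put
$$e_c=\exp\Big\{-\sum_j c_j|V_j|^2\Big\},\qquad p(c)=\mathbb Ee_c,\qquad \mathbb E_cu=\frac{\mathbb E[ue_c]}{p(c)}.$$
Each $\mathbb E_c$ is the expectation of a centered Gaussian law. The measure in the statement is their mixture, with mixing measure proportional to $p(c)\prod m_j(dc_j)$.

For $u\in\mathcal F$ and $d\in[0,\infty)^{k+1}$, Royen's theorem gives
$$\mathbb E_{c+d}\,u=\frac{\mathbb E_c[ue_d]}{\mathbb E_c[e_d]}\ge\mathbb E_cu.$$
Thus $\mathbb E_cu$ is nondecreasing in $c$. Taking $u=e_{d'}$ gives $p(c+d+d')p(c)\ge p(c+d)p(c+d')$, which implies the FKG condition. Now integrate $\mathbb E_c[uv]\ge\mathbb E_cu\,\mathbb E_cv$ over $c$ and apply the FKG inequality. ∎

## 3 Eigenvalue estimates for the drift parameter

Put $\rho_b=(1+|y|^2)^{(b-n-1)/2}$ and $d\nu_b=\rho_b\,dy$. Direct differentiation gives
$$\mathcal L_bf=\rho_b^{-1}\operatorname{div}\big(\rho_b(I+yy^{\mathsf T})\nabla f\big). \tag{3.1}$$
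For $K$ and $U$ as in (2.2), define
$$c_b(K,U)=\inf_{0\neq f\in C_c^\infty(K)}\frac{\int\big(|\nabla f|^2+(Ef)^2+Uf^2\big)\,d\nu_b}{\int f^2\,d\nu_b},$$
and write $c_b(K)=c_b(K,0)$. By definition, $c_b(K\cap B_R,U)\downarrow c_b(K,U)$ as $R\to\infty$.

If $K$ is bounded, then $c_b(K,U)$ is the simple principal Dirichlet eigenvalue of the uniformly elliptic operator $-\mathcal L_b+U$. By the Feynman–Kac formula and the eigenfunction expansion,
$$e^{Tc_b(K,U)}\,\mathbb E^b_y\Big[\mathbf 1_{\{\tau_K>T\}}e^{-\int_0^TU(Y_t)dt}\Big]\longrightarrow f(y),\qquad y\in K, \tag{3.2}$$
as $T\to\infty$, where $f$ is a positive principal eigenfunction.

**Lemma 3.1.** *The function $b\mapsto c_b(K,U)$ is nondecreasing, and*
$$c_b(K\cap L,U+V)\le c_b(K,U)+c_b(L,V).$$

**Proof.** For bounded sets, take exponential rates in parts (1) and (2) of Proposition 2.2, using (3.2). In general, intersect with $B_R$ and let $R\to\infty$. ∎

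**Lemma 3.2.** *If $K\ne\mathbb R^n$, $b<b'$ and $b<1$, then $c_b(K)<c_{b'}(K)$.*

**Proof.** Choose $\delta,a>0$ and a unit vector $e$ such that $B_{2\delta}\subseteq K\subseteq\{|\langle y,e\rangle|<a\}$. For $R>2a$, let $f$ be the principal eigenfunction of $-\mathcal L_{b'}$ on $K_R=K\cap B_R$, normalized by $f(0)=1$. By (3.2) and Proposition 2.2(3), we have $Ef\le0$, and hence $f\le1$.

Since $b<1$, the measure $\nu_b$ is finite. Also,
$$-\mathcal L_bf=c_{b'}(K_R)f+(b'-b)Ef.$$
Using $f\in H^1_0(K_R)$ as a test function, we obtain
$$c_b(K_R)\le c_{b'}(K_R)-\frac{b'-b}{\nu_b(\mathbb R^n)}\int f\,|Ef|\,d\nu_b. \tag{3.3}$$

The eigenvalues $c_{b'}(K_R)$ are at most $c_{b'}(B_{2\delta})$. Harnack's inequality therefore gives $f\ge\eta$ on $\overline{B_\delta}$, with $\eta>0$ independent of $R$. The function $f$ vanishes continuously on the boundary of the convex set $K_R$; extend it by zero. If $\omega$ is a unit vector with $\langle\omega,e\rangle>1/2$, then $f(s\omega)^2$ falls from at least $\eta^2$ to $0$ as $s$ runs over $[\delta,2a]$.

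Since $f|Ef|=\frac s2|\partial_sf(s\omega)^2|$, integration in polar coordinates bounds the integral in (3.3) below by a positive constant independent of $R$. Let $R\to\infty$. ∎

## 4 Proofs of Theorems 1.1 and 1.2

In the coordinate $y$, the hyperbolic metric has inverse $I+yy^{\mathsf T}$ and volume density $(1+|y|^2)^{-1/2}=\rho_n$. By (3.1), $\Delta_{\mathbb H^n}=\mathcal L_n$. Thus $X$ is the process (2.1) with $b=n$, and $\lambda(A)=c_n(A)$.

### 4.1 proof of Theorem 1.1

Inequality (1.3) is Proposition 2.2(1) applied to indicator functions.

For the equality case, write $Y_t=\sigma G$ as in (2.3). Here $G$ has the standard Gaussian law $\gamma_n$, and $\sigma$ is positive, nonconstant and independent of $G$. Suppose neither $A$ nor $B$ is null or the whole space. Then $\gamma_n(A/s)$ and $\gamma_n(B/s)$ are strictly decreasing in $s>0$. Hence
$$\mu_t(A\cap B)\ge\mathbb E\big[\gamma_n(A/\sigma)\gamma_n(B/\sigma)\big]>\mu_t(A)\mu_t(B).$$
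In the excluded cases equality is clear.

Finally, let $\kappa=\tanh d$ with $d\ge0$. For a unit vector $e$, the function $\sqrt2\langle y,e\rangle-x_0$ is the hyperbolic sine of the signed distance to a hyperplane. So the symmetric sets
$$A=\{\sqrt2|y_1|-x_0\le\sinh d\},\qquad B=\{\sqrt2|y_2|-x_0\le\sinh d\}$$
are $\kappa$-convex. Their complements are nonempty and open. They lie in $\{2y_1^2>|y|^2\}$ and $\{2y_2^2>|y|^2\}$ respectively, so they are disjoint. If $p,q>0$ are their $\mu_t$-measures, then
$$\mu_t(A\cap B)=1-p-q<(1-p)(1-q).\qquad∎$$

The use of small complements to obstruct correlation follows Lewis and Pritchard [10].

### 4.2 proof of Theorem 1.2

The first two assertions follow from Proposition 2.2(1) and Lemma 3.1. Since $\lambda(\mathbb H^n)=(n-1)^2/4$, the choice $B=\mathbb H^n$ shows that the constant in (1.5) cannot be increased. It remains to prove (1.5) for $n\ge3$. By exhaustion we may assume that $A$ and $B$ are bounded.

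*Step 1: conjugation.* Put
$$D=E+\frac n2,\qquad Q(y)=\frac1{4(1+|y|^2)},\qquad g(K)=\lambda(K)-\frac{(n-1)^2}4.$$
The operator $D$ is antisymmetric in $L^2(dy)$. For $w=\rho_n^{1/2}$ we have $(I+yy^{\mathsf T})\nabla w=-yw/2$, and the divergence of this field is $(\frac14-\frac n2-Q)w$. Moreover,
$$\int(E\phi)^2dy=\int(D\phi)^2dy+\frac{n^2}4\int\phi^2dy.$$
Substituting $\phi=wf$ in the Rayleigh quotient therefore gives
$$g(K)=\inf\Big\{\int\big(|\nabla\phi|^2+(D\phi)^2-Q\phi^2\big)dy:\ \phi\in C_c^\infty(K),\ \|\phi\|_2=1\Big\}. \tag{4.1}$$

Let $H_K$ be $\Delta+D^2+Q$ on $K$, with Dirichlet boundary condition. On $A\times B\subset\mathbb R^{2n}$ consider also the Dirichlet operator
$$\widetilde H=\Delta_y+\Delta_{y'}+(D_y+D_{y'})^2+Q(y)+Q(y').$$
Test its quadratic form on products $\phi(y)\psi(y')$. The cross term vanishes because $\int\phi D\phi\,dy=0$. Hence the lowest eigenvalue $\tilde g$ of $-\widetilde H$ satisfies
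$$\tilde g\le g(A)+g(B). \tag{4.2}$$

*Step 2: conditioning on the noise.* From now on use (2.1) with $b=1$, so that $Z=e^{\sqrt2\beta}$. Let $\phi_0(y)=e^{-|y|^2}$, and define the random variable
$$I_K=Z_T^{n/2}\int\phi_0(y)\,\mathbb E^1_y\Big[\mathbf 1_{\{\tau_K>T\}}\,e^{\int_0^TQ(Y_t)dt}\,\phi_0(Y_T)\,\Big|\,\beta\Big]dy.$$
By Girsanov's theorem, the density $e^{-n^2T/4}Z_T^{n/2}$ changes $b=1$ into $b=n+1$. Also $\mathcal L_{n+1}+n^2/4=\Delta+D^2$. The Feynman–Kac formula gives
$$\mathbb EI_K=\langle\phi_0,e^{TH_K}\phi_0\rangle_{L^2(K)}\le\|\phi_0\|_2^2\,e^{-Tg(K)}. \tag{4.3}$$

Two copies of $Y$ with the same $\beta$ and independent $W$ form the process (2.1) in $\mathbb R^{2n}$. The same computation in that dimension gives
$$\mathbb E[I_AI_B]=\big\langle\phi_0\otimes\phi_0,\,e^{T\widetilde H}(\phi_0\otimes\phi_0)\big\rangle_{L^2(A\times B)}\ge Ce^{-T\tilde g}. \tag{4.4}$$
Here $C>0$ is independent of $T$, because the principal eigenfunction of $\widetilde H$ is positive.

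*Step 3: conditional correlation.* We claim that
$$I_AI_B\le I_{A\cap B}\,I_{\mathbb R^n}. \tag{4.5}$$
Fix $\beta$, and let $Y_0$ have density proportional to $\phi_0$. Then $Y$ is a centered Gaussian process. Since $Q(y)=\frac14\int_0^\infty e^{-c}e^{-c|y|^2}dc$, the exponential series shows that $e^{hQ}$ is a weight of the type in Lemma 2.3 for every $h>0$. So is $\phi_0e^{hQ}$.

Replace $\int Q(Y_t)dt$ by a Riemann sum, and approximate the exit events as after (2.2). Lemma 2.3 gives (4.5) for these approximations, and bounded convergence proves the claim.

*Step 4: Hardy's inequality.* Still with $\beta$ fixed, write $Y_t=Z_t\Xi_{S_t}$, where $S_t=\int_0^tZ_s^{-2}ds$ and $\Xi$ is Euclidean Brownian motion with generator $\Delta$. With $M=\max_{t\le T}Z_t^2$, we have
$$Z_t^2\,Q(Z_tx)\le Q_M(x):=\frac{M}{4(1+M|x|^2)}\le\frac1{4|x|^2}.$$
Thus $\int_0^TQ(Y_t)dt\le\int_0^{S_T}Q_M(\Xi_s)ds$. For $n\ge3$, Hardy's inequality
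$$\int|\nabla\phi|^2dx\ge\frac{(n-2)^2}4\int\frac{\phi^2}{|x|^2}dx$$
shows that $e^{s(\Delta+Q_M)}$ is a contraction on $L^2(\mathbb R^n)$. Hence
$$I_{\mathbb R^n}\le\Big\langle\phi_0,\ e^{S_T(\Delta+Q_M)}\big[Z_T^{n/2}\phi_0(Z_T\,\cdot)\big]\Big\rangle\le\|\phi_0\|_2^2. \tag{4.6}$$

Combining (4.3)–(4.6), we get $Ce^{-T\tilde g}\le\|\phi_0\|_2^4\,e^{-Tg(A\cap B)}$. Let $T\to\infty$ and use (4.2). This gives $g(A\cap B)\le g(A)+g(B)$, which is (1.5). ∎

**Remark 4.1.** For symmetric sets that are only geodesically convex, $\lambda(A\cap B)$ admits no bound in terms of $\lambda(A)$ and $\lambda(B)$. In the Klein model, let $A$ and $B$ be the Euclidean $\varepsilon$-neighborhoods of two perpendicular diameters. Each contains a hyperbolic half-space, so $\lambda(A)=\lambda(B)=(n-1)^2/4$. Their intersection lies in $B_{\sqrt2\varepsilon}$, and its eigenvalue tends to infinity as $\varepsilon\to0$.

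## 5 Proof of Theorem 1.3

### 5.1 from cones to the linear diffusion

**Lemma 5.1.** *If $b=3-m-2\alpha(K,U)$, then $\Psi(K,U)=c_b(K,U)$.*

**Proof.** Write $\alpha$, $\Psi$, $\lambda_S$ for the quantities attached to $(K,U)$, and put $r=|z|$ and $y=x/r$. For $f\in C_c^\infty(K)$ let $h(z,x)=r^\alpha f(y)$, and let $\varphi$ be the restriction of $h$ to the sphere.

We have $r\partial_rh=r^\alpha(\alpha-E)f$ and $E^2=\sum y_iy_j\partial_i\partial_j+E$. Therefore
$$r^{2-\alpha}\Delta h=\Delta f+(\alpha-E)^2f+(m-2)(\alpha-E)f=\mathcal L_bf+\Psi f.$$
On the sphere, homogeneity gives $\Delta h=\Delta_S\varphi+\lambda_S\varphi$. There $r=(1+|y|^2)^{-1/2}$, and the image of surface measure under $y$ is $Cr^{m+n}dy$ for a constant $C>0$. Since $r^{2\alpha-2+m+n}=\rho_b$, multiplying by $h$ and integrating by parts yields
$$\int_{\Omega(K)}\Big(|\nabla_S\varphi|^2+\frac U{r^2}\varphi^2-\lambda_S\varphi^2\Big)=C\int\big(|\nabla f|^2+(Ef)^2+(U-\Psi)f^2\big)d\nu_b. \tag{5.1}$$
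Likewise,
$$\int_{\Omega(K)}\varphi^2\le\int_{\Omega(K)}\frac{\varphi^2}{r^2}=C\int f^2d\nu_b. \tag{5.2}$$

The left side of (5.1) is nonnegative, so $c_b(K,U)\ge\Psi$.

For the converse, replacing a test function on $\Omega(K)$ by its quadratic mean over $O(m)$ does not increase its Rayleigh quotient. So $\lambda_S$ is the infimum over functions of the above form. For any $\varepsilon>0$, some nonzero $f$ therefore makes the left side of (5.1) at most $\varepsilon\int\varphi^2$. By (5.2), $c_b(K,U)\le\Psi+\varepsilon$. ∎

### 5.2 the inequality and the cases of equality

**Proof of Theorem 1.3.** Let $b_K$, $b_L$ and $b$ be the drifts that Lemma 5.1 attaches to $(K,U)$, $(L,V)$ and $(K\cap L,U+V)$. Shrinking the domain and increasing the potential can only increase $\alpha$. Hence $b\le\min(b_K,b_L)$. By Lemmas 5.1 and 3.1,
$$\begin{aligned}\Psi(K\cap L,U+V)&=c_b(K\cap L,U+V)\le c_b(K,U)+c_b(L,V)\\&\le c_{b_K}(K,U)+c_{b_L}(L,V)=\Psi(K,U)+\Psi(L,V).\end{aligned} \tag{5.3}$$
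This is (1.6).

For $m=1$, the set $\Omega(\mathbb R^n)$ consists of two hemispheres, so $\alpha(\mathbb R^n,0)=1$. For $m\ge2$, its complement has codimension at least two and zero capacity, so $\alpha(\mathbb R^n,0)=0$. In both cases $\Psi(\mathbb R^n,0)=0$, and the corresponding drift $b_*$ is at most $1$. Every drift given by Lemma 5.1 is at most $b_*$.

By Lemma 3.1, $c_b(\mathbb R^n)=0$ for $b\le b_*$. Thus $\Psi(\mathbb R^n,U)=U$ for every constant $U\ge0$. This gives equality in all the stated cases.

Finally, suppose $U=V=0$ and $K,L\ne\mathbb R^n$. If $b<b_K$, then $b<1$, and Lemma 3.2 makes (5.3) strict. If $b=b_K$, then $\Psi(K\cap L,0)=\Psi(K,0)$, while Lemma 3.2 gives
$$\Psi(L,0)=c_{b_L}(L)>c_{b_L-1}(L)\ge0.$$
So (1.6) is strict in this case too. ∎

**Proof of Corollary 1.4.** Inequality (1.7) is the case $m=1$, $U=V=0$ of Theorem 1.3. Assume $\alpha_A\ge\alpha_B$, and put $d=\alpha_{A\cap B}-\alpha_A\ge0$. Then (1.7) reads
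$$d(d+2\alpha_A-1)\le\alpha_B(\alpha_B-1),$$
so $d\le\alpha_B(\alpha_B-1)/(2\alpha_B-1)$. Since $\lambda=\alpha(\alpha-1)+n\alpha$, a second use of (1.7) gives
$$\lambda(A)+\lambda(B)-\lambda(A\cap B)\ge n(\alpha_B-d)\ge\frac{n\,\alpha_B^2}{2\alpha_B-1}\ge n\max\{1,\alpha_B/2\}.\qquad∎$$

**Remark 5.2.** The gain $n$ in (1.8) is attained when $B$ is the hemisphere. Its linear growth in the exponent is also of the right order. In $S^2$ take the lunes $A=\{|y_1|<\varepsilon\}$ and $B=\{|y_2|<\varepsilon\}$. Both have exponent $\alpha=\pi/(2\arctan\varepsilon)$ and eigenvalue $\alpha^2+\alpha$. On $A\cap B$ the metric is Euclidean up to a factor $1+O(\varepsilon^2)$, so $\lambda(A\cap B)=2\alpha^2+O(1)$. The true gain is $2\alpha+O(1)$, and (1.8) gives $\alpha$ for small $\varepsilon$. In the same example, the ratio of the two sides of (1.7) tends to $1$.

## 6 Some applications

### 6.1 a Šidák inequality in hyperbolic space

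**Corollary 6.1.** *Let $P_1,\dots,P_k$ be hyperplanes of $\mathbb H^n$ through $o$, where $n\geq2$, and let $a_i>0$. Let $R$ be the real diffusion with generator $\partial_r^2+(n-1)\tanh(r)\,\partial_r$ and $R_0=0$. Then*
$$\mathbb P\Big(\sup_{s\le t}\operatorname{dist}(X_s,P_i)<a_i\ \ \forall i\Big)\ge\prod_{i=1}^k\mathbb P\Big(\sup_{s\le t}|R_s|<a_i\Big).$$

**Proof.** The slabs $\{\operatorname{dist}(\cdot,P_i)<a_i\}$ and their intersections belong to $\mathcal C_n$. Apply the exit time inequality of Theorem 1.2 repeatedly. By (1.9) with $b=n$, the signed distance $\operatorname{arsinh}\langle Y,e\rangle$ has the law of $R$. ∎

### 6.2 exponents of polyhedral cones

**Corollary 6.2.** *Let $v_1,\dots,v_k\in\mathbb R^n\setminus\{0\}$, and let $\theta_i=2\arctan(1/|v_i|)$ be the opening angle of the wedge $\{(z,x)\in\mathbb R\times\mathbb R^n:z>|\langle v_i,x\rangle|\}$. The characteristic exponent $\alpha$ of the intersection of these wedges satisfies*
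$$\alpha(\alpha-1)\le\sum_{i=1}^k\frac\pi{\theta_i}\Big(\frac\pi{\theta_i}-1\Big),$$
*with strict inequality if $k\ge2$.*

**Proof.** A wedge of angle $\theta$ has exponent $\pi/\theta$. Apply Theorem 1.3 with $m=1$ repeatedly. ∎

Euclidean Brownian motion started in such a cone stays there until time $t$ with probability of order $t^{-\alpha/2}$ [3]. For example, $\{x_1<x_2<x_4,\ x_1<x_3<x_4\}$ is the intersection of two wedges of angle $\pi/3$, both symmetric about the axis $e_4-e_1$. Hence $\alpha(\alpha-1)<12$, so $\alpha<4$. For four independent Brownian particles started in this cone, the probability that the two inner ones remain between the outer ones therefore decays more slowly than $t^{-2}$.
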